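\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm,geometry}
\usepackage[unicode]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Fc{\mathcal{F}}
\def\Hc{\mathcal{H}}
\def\Lc{\mathcal{L}}
\def\Pc{\mathcal{P}}
\def\d{\mathrm{d}}
\def\1{\mathbf{1}}
\def\bA{\mathbf{A}}
\DeclareMathOperator{\sgn}{sgn}

\title{\Large Competitive CEX-DEX Arbitrage with Priority Fees and Stochastic Delays:\\ Unique Equilibrium and Power-Law Dislocations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the dynamic equilibrium of arbitrage between a centralized (CEX) and a decentralized (DEX) exchange when a priority fee buys both a better place in the queue and a shorter random delay. The market has Brownian price shocks, linear price impact, Poisson blocks, and free entry of risk-neutral traders. Each trader sends one hidden, irrevocable order of any size with no price limit, and any number of orders may be pending. We prove that the equilibrium exists and is unique for every finite menu of fees, and also when the menu is uncapped by allowing every fee above its highest one. Although the shocks are Gaussian, the long-run law of the CEX-DEX price gap has a power-law tail, and we determine its exponent. If hedging on the CEX is free and the menu is uncapped, the exponent is exactly $4$, whatever the volatility, the delays, the minimum fee and the swap fee. If hedging is free, there is no swap fee and the menu is finite, the exponent is exactly $2$, so the gap has infinite variance however many fees are offered.
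\end{abstract}

\noindent\textbf{Keywords:} Priority fees, stochastic delay, competitive equilibrium, singular control, automated market makers, power laws, Dickman distribution.

\section{Introduction}

A trader who sends an order to a decentralized exchange (DEX) knows neither when it will be executed nor at what price. A priority fee improves her prospects on both counts. Bergault, Hafsi and S\'anchez-Betancourt \cite{BHS} formulate her decision as an impulse control problem in which each of finitely many fees buys an exponential delay and several orders may be pending, building on \cite{BP,CSB}. The other arbitrageurs enter their model through an exogenous drift that pulls the DEX price toward the price on a centralized exchange (CEX). The uncontrolled gap between the two prices is then an Ornstein--Uhlenbeck process. But those arbitrageurs face the same fees and delays as the trader, and it is because of them that priority is valuable. We ask which price process results when they too behave optimally.

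We keep Brownian shocks, fee-dependent exponential delays, and irrevocable orders of fixed volume with no price limit. We take price impact to be linear, and we replace the exogenous drift by free entry of risk-neutral traders who send one hidden order each. A menu of fees is \emph{capped} if it is finite, and \emph{uncapped} if it also contains every fee above its top level.

Mathematically, our first result is that this market has exactly one equilibrium, for both kinds of menu (Theorems \ref{thm:unique} and \ref{thm:exist}). Traders choose the time, the fee and the size of their orders, and the number of pending orders is not bounded. Uniqueness follows from a monotonicity property of priority queues. For existence we solve one singular control problem per fee, starting from the highest. The continuum of fees in an uncapped menu is solved in closed form by a family of reflected Brownian motions. Our main result is that the fraction of time during which the gap exceeds $R$ in absolute value is asymptotic to $cR^{-\alpha}$, with $c>0$ and an explicit $\alpha$ (Theorem \ref{thm:main}).

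Financially, competition by itself turns Gaussian news into heavy-tailed dislocations. Suppose that hedging on the CEX is free. With an uncapped menu, $\alpha=4$ for all values of the other parameters, and the priority fees collected in a block that empties the queue have tail exponent $2$. With a capped menu and no swap fee, $\alpha=2$. A finite menu is a reasonable approximation in the single-trader experiments of \cite{BHS}, but in equilibrium it makes the variance of the gap infinite. With a single fee and no swap fee, the mean absolute gap even diverges as that fee tends to zero (Corollary \ref{cor:cheap}). The theorem also gives $\alpha$ for all swap fees and quadratic hedging costs.

Closest to our work are two equilibrium models of a single block. He, Yang and Zhou \cite{HYZ} find the mixed equilibrium in fees and sizes for two arbitrageurs. Capponi, Cartea and Drissi \cite{CCD} treat many traders with private valuations, irrevocable orders and linear impact. Neither follows the gap from block to block. The timing game of \cite{MSM} concerns one opportunity, and \cite{JY} studies delays and priority with a gap that takes a few discrete values. Arbitrageurs whose orders are overrun by faster ones appear in \cite{ZWZ}. In the standard dynamic model \cite{MMR}, an arbitrageur acts at each Poisson block with full knowledge of the price, and the gap has exponential tails. We know of no earlier derivation of a power law from competition for priority.

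Several ideas come from elsewhere. Free entry is modelled as a Poisson game \cite{Myerson}. The link between competitive entry and singular control is due to \cite{Leahy,BK}, and formula \eqref{eq:memory} is the memory curve of the play operator in the theory of hysteresis \cite{BS}. Overtrading under ties is known from static pro-rata games \cite{JDEVA}. For the tails we use the Kesten--Goldie theory \cite{Kesten,Goldie} and a Lyapunov method in the spirit of \cite{MP,DKW}. That an equilibrium condition can constrain a Kesten exponent was observed for rational bubbles in \cite{LS}.

Section \ref{sec:model} defines the market and the equilibrium. Section \ref{sec:eq} proves uniqueness and constructs the equilibrium. Section \ref{sec:tails} states the power laws and explains their origin. The longer proofs are in the appendices.

\paragraph*{Notation.} We write $\|\cdot\|_r$ for the norm of $L^r(\P)$. Constants $C$, and those implied by $O(\cdot)$, may depend on the model parameters and on $r$, but not on the initial gap $x$. The letter $K$ denotes a random variable $K\ge1$ whose moments of every order are bounded uniformly in $x$. Both $C$ and $K$ may change from line to line. A process $B$ of finite variation starts from $B_{0-}=0$, has Jordan decomposition $B^+-B^-$, and has variation $|B|=B^++B^-$.

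\section{Problem Formulation}\label{sec:model}

Fix fees $0<p_1<\dots<p_N$, intensities $0<\ell_1\le\dots\le\ell_N$, a volatility $\sigma>0$, a swap fee $\gamma\ge0$ and a hedging cost $h\ge0$. The menu of fees is either
\[
\Pc=\{p_1,\dots,p_N\}\quad\text{(capped)}\qquad\text{or}\qquad \Pc=\{p_1,\dots,p_{N-1}\}\cup[p_N,\infty)\quad\text{(uncapped)}.
\]
The fee $p_i$ belongs to \emph{tier} $i$, and all fees $p\ge p_N$ belong to tier $N$. We call a tier \emph{closed} if it consists of one fee, and \emph{open} otherwise.

The probability space carries the following independent objects: a Brownian motion $W$; block times $0=t_0<t_1<\dots$ forming a Poisson process of rate $\ell_N$; i.i.d.\ levels $L_k$ with $\P(L_k\le i)=\ell_i/\ell_N$; and i.i.d.\ uniform variables $\zeta_{k,i}$. The filtration $(\Fc_t)$ is the usual augmentation of the one generated by $W$ and by the block times with their marks $(L_k,(\zeta_{k,i})_i)$.

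Block $k\ge1$ executes all pending orders in tiers $i\ge L_k$, by decreasing fee, with ties in uniformly random order. An order sent at time $t$ in tier $i$ is therefore executed at
\[
\tau_i(t)=\min\{t_k>t: L_k\le i\},
\]
and its delay is exponential with rate $\ell_i$, as in \cite{BHS}. The clocks of different tiers are independent in \cite{BHS}. Here they are nested, so that a cheap order never overtakes an expensive one. We write $\tau_i=\tau_i(0)$. A block of level $1$ is \emph{full}: it empties the queue. Let $T_1<T_2<\dots$ be the times of the full blocks. We put $T_0=0$ and $T=T_1=t_G$, so that $G$ is geometric.

We choose units in which an order of signed volume $\xi$ moves the DEX price by $\xi$. The gap, that is, the CEX price minus the DEX price, is
\[
X_t=x+\sigma W_t-\sum_{k\ge1:\,t_k\le t}(\text{net volume executed in block }k).
\]
The Brownian term collects CEX news and noise trading. An order with fee $p$ that meets a gap $y$ earns
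\[
\xi y-\frac{\theta}{2}\xi^2-\gamma|\xi|-p,\qquad \theta=1+h .
\]
Here $\xi^2/2$ is the slippage on the DEX and $h\xi^2/2$ is the cost of unwinding the position on the CEX. For instance, with the temporary impact $k$ and the running inventory penalty $\phi$ of \cite{BHS}, unwinding over an infinite horizon costs $\sqrt{k\phi}\,\xi^2$.

Each of a large population of traders sends at most one order, which stays hidden until it is executed. Their behaviour is summarized by the intensity with which orders are sent. An \emph{entry policy} is a nonnegative optional random measure $\mu(\d t,\d p,\d\xi)$ on $[0,\infty)\times\Pc\times\R$ such that, for every $n$,
\begin{equation}\label{eq:adm}
\int_{[0,T_n)}(1+|\xi|)\,\d\mu\in L^2,\qquad \int_{[0,T_n)}(\xi^2+p)\,\d\mu\in L^1 .
\end{equation}
Let $m_t(\d p,\d\xi)$ be the part of $\mu$ that was sent up to time $t$ and is still pending. For each $i\ge L_k$, the tier-$i$ orders executed in block $k$ form a Poisson sample whose intensity is the tier-$i$ part of $m_{t_k-}$. The sample is a fixed measurable function of this intensity and of $\zeta_{k,i}$. Since pending orders are hidden, drawing them at execution is equivalent to drawing them at submission. This defines $X$, and \eqref{eq:adm} gives $\sup_{t\le T_n}|X_t|\in L^2$.

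Let $M_t(\d p)=\int\xi\,m_t(\d p,\d\xi)$ be the expected net pending volume. An entrant regards the other orders as a Poisson sample with the same intensity \cite{Myerson}. If a block including her fee $p$ came now, the mean gap that she would meet is
\[
Y_t(p)=X_t-M_t((p,\infty))-\tfrac12M_t(\{p\}).
\]
Averaged over that sample, her payoff from sending $(p,\xi)$ in tier $i$ at time $t$ is
\[
\Pi^\mu_t(p,\xi)=\xi\,Y_{\tau_i(t)-}(p)-\frac\theta2\xi^2-\gamma|\xi|-p .
\]

\begin{definition}[Equilibrium]
An entry policy $\mu$ is an equilibrium if, for every entry policy $\tilde\mu$ and every $n$,
\[
\E\int_{[0,T_n)}\Pi^\mu\,\d\tilde\mu\ \le\ 0\ =\ \E\int_{[0,T_n)}\Pi^\mu\,\d\mu .
\]
\end{definition}

Taking for $\tilde\mu$ a unit mass at a stopping time shows that no trader gains from any choice of time, fee and size. The equality says that those who enter break even.

\section{Characterization of the Equilibrium}\label{sec:eq}

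Put $q(p)=\sqrt{2p/\theta}$ and $u(p)=\gamma+\theta q(p)$, and write $q_i=q(p_i)$ and $u_i=u(p_i)$. Completing the square gives
\begin{equation}\label{eq:square}
\Pi^\mu_t(p,\xi)=\xi\,Y_{\tau_i(t)-}(p)-u(p)|\xi|-\frac\theta2\big(|\xi|-q(p)\big)^2 .
\end{equation}
We use two elementary identities. By Fubini's theorem, every finite signed measure $\Delta$ on $\Pc$ satisfies
\begin{equation}\label{eq:queue}
\int\Big(\Delta((p,\infty))+\tfrac12\Delta(\{p\})\Big)\Delta(\d p)=\tfrac12\Delta(\Pc)^2 .
\end{equation}
For a nonnegative c\`adl\`ag adapted process $F$, the compensation formula reads
\begin{equation}\label{eq:comp}
\E F_{\tau_i-}=\ell_i\,\E\int_0^{\tau_i}F_t\,\d t .
\end{equation}
It also holds conditionally, between stopping times.

\subsection{Uniqueness}

If $\mu$ is an equilibrium and $0\le f\le1$ is an optional function of $(t,p,\xi)$, then $f\mu$ earns zero. Indeed, $f\mu$ and $(1-f)\mu$ each earn at most zero, and together they earn zero.

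\begin{lemma}\label{lem:size}
In an equilibrium, $|\xi|=q(p)$ holds $\mu$-almost everywhere, and the $(t,p)$-marginals of the buy orders and of the sell orders are mutually singular.
\end{lemma}
\begin{proof}
Let $\tilde\mu$ be the image of $(|\xi|/q(p))\mu$ under $\xi\mapsto q(p)\sgn\xi$. It satisfies \eqref{eq:adm}. By \eqref{eq:square}, on $[0,T_n)$ it earns $\frac\theta2\E\int(|\xi|-q(p))^2\d\mu$ more than $\mu$, so this quantity vanishes. Next, let $\mu^0$ be the minimum of the two marginals. The policy that sends both a buy and a sell order with intensity $\mu^0$ has the form $f\mu$. It earns $-2\E\int u(p)q(p)\,\d\mu^0$, so $\mu^0=0$.
\end{proof}

\begin{theorem}[Uniqueness]\label{thm:unique}
For a capped or uncapped menu and any $x\in\R$, any two equilibria coincide almost surely.
\end{theorem}
\begin{proof}
Let $\mu,\mu'$ be equilibria. We prove the following claim by downward induction on $i$. Let $\rho$ be a stopping time that is $0$ or a block of level at most $i$, and let $X_\rho=X'_\rho$ on $E\in\Fc_\rho$. Then on $E$ the gaps, and the entry in tiers $\ge i$, agree on $[\rho,\tau)$, where $\tau=\tau_i(\rho)$.

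First, the gaps and the entry in tiers $>i$ agree on $[\rho,\tau)$. This is clear for $i=N$. For $i<N$, apply the claim for $i+1$ at $\rho$. If $\tau_{i+1}(\rho)<\tau$, the block at that time has level $i+1$ and executes the same orders in both equilibria, so the claim applies again. We reach $\tau$ in finitely many steps.

We may assume $E\subset\{\rho<T_n\}$. Fix $p_*$ in tier $i$, and let $I$ be the set of fees $p\ge p_*$ in that tier. Restrict $\mu$ and $\mu'$ to $E\times[\rho,\tau)\times I$. Each restriction earns zero in its own equilibrium and at most zero in the other. Hence
\[
\E\int(\Pi^\mu-\Pi^{\mu'})\,\d(\mu-\mu')\ge0
\]
for the restricted measures. Let $\Delta$ be the restriction of $M_{\tau-}-M'_{\tau-}$ to $I$. In this integral $\Pi^\mu-\Pi^{\mu'}=-\xi\big(\Delta((p,\infty))+\frac12\Delta(\{p\})\big)$, so by \eqref{eq:queue} the left side is $-\frac12\E[\1_E\Delta(I)^2]$. Thus $\Delta(I)=0$ on $E$. By \eqref{eq:comp} and right-continuity, $M_t(I)=M'_t(I)$ on $E$ for all $t\in[\rho,\tau)$.

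Letting $p_*$ range over $p_i$ and the rationals, we find that the net flows in tier $i$ agree. By Lemma \ref{lem:size}, a net flow determines the entry through its Jordan decomposition. This proves the claim. Applying it with $i=1$ at $T_0,T_1,\dots$ gives $\mu=\mu'$.
\end{proof}

\subsection{Existence}

By \eqref{eq:square}, we look for a policy under which the forecast of $Y_{\tau_i(t)-}(p)$ stays in $[-u(p),u(p)]$, with buy orders sent only at the upper end and sell orders only at the lower end. The next two lemmas achieve this for a closed and for an open tier. They are proved in Appendix \ref{app:eq}.

\begin{lemma}[Closed tier]\label{lem:closed}
Let $H$ be c\`adl\`ag and adapted, with $H_{\tau_i-}\in L^2$. Among adapted c\`adl\`ag processes $B$ of finite variation on $[0,\tau_i)$, there is a unique minimizer of
\[
\E\big[\tfrac12(H-B)^2_{\tau_i-}+u_i|B|_{\tau_i-}\big].
\]
\begin{enumerate}
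\item The martingale $U_t=\E[(H-B)_{\tau_i-}\mid\Fc_t]$ satisfies $|U|\le u_i$ and $U\,\d B=u_i\,\d|B|$ on $[0,\tau_i)$.
\item Suppose that $|H-\varepsilon X|\le C$ for some $\varepsilon\in\{-1,0,1\}$ and some process $X$ with $\d X=\sigma\,\d W$ between blocks. Then $|H-B|\le C$, and the variation of $B$ on $[0,\tau_i)\setminus\{t_0,t_1,\dots\}$ is at most $K$.
\end{enumerate}
\end{lemma}

For the open tier we work on $[0,t_1)$, where $X=x+\sigma W$. For $b>0$, let $Y^b$ be $X$ reflected in $[-b,b]$ and started at the point of that interval closest to $x$. Let $s_t(b)\in\{-1,1\}$ be the sign of the boundary last touched by $Y^b$ up to time $t$. Set $s_t(b)=0$ before the first touch, and $s_{0-}(b)=0$. With $\lambda=\sqrt{2\ell_N}/\sigma$, define an increasing bijection between fees $p\ge p_N$ and widths $b\ge b_0:=b(p_N)$ by
\begin{equation}\label{eq:width}
b(p)-\lambda^{-1}\tanh(\lambda b(p))=u(p).
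\end{equation}
The entry rule is as follows:
\begin{equation}\label{eq:rule}
\parbox{0.85\textwidth}{whenever $s(b)$ jumps by $j$, orders with fee $p$ and volume $q(p)\sgn j$ are sent with intensity $|j|\,\d b/q(p)$, where $b=b(p)$.}
\end{equation}

\begin{lemma}[Open tier]\label{lem:open}
For all $b>0$ and $t<t_1$,
\begin{equation}\label{eq:memory}
X_t-Y^b_t=\int_b^\infty s_t(b')\,\d b' .
\end{equation}
Under \eqref{eq:rule} we have $Y_t(p)=Y^{b(p)}_t$. The forecast of $Y_{t_1-}(p)$ at time $t$ is
\[
U_t(p)=Y_t(p)-\frac{\sinh(\lambda Y_t(p))}{\lambda\cosh(\lambda b(p))}\in[-u(p),u(p)],
\]
and it equals $u(p)\sgn\xi$ whenever an order $(p,\xi)$ is sent. Moreover $\int_{(0,t_1)}|\xi|\,\d\mu\le K$ in this tier, and all its orders satisfy $|\xi|\le|x|+K$.
\end{lemma}

We now build the tiers from the top. Step $i$ defines the entry in tiers $\ge i$ on $[0,\tau_i)$, as a function of the initial gap and of the noise.
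\begin{itemize}
\item If tier $N$ is open, step $N$ is the rule \eqref{eq:rule}.
\item For a closed tier $i<N$, first restart the rule of step $i+1$ from the current gap after each block of level $i+1$. This defines $X$ and the higher tiers on $[0,\tau_i)$, because no other tier is executed there. For $i=N$, simply take $X=x+\sigma W$.
\item Then apply Lemma \ref{lem:closed} to $H^i=X-M((p_i,\infty))$, obtaining $B^i$. Send orders $(p_i,\pm q_i)$ with intensity $2\,\d B^{i,\pm}/q_i$. Thus $M(\{p_i\})=2B^i$ and $Y(p_i)=H^i-B^i$.
\end{itemize}
Finally, restart the rule of step $1$ after each full block.

\begin{theorem}[Existence]\label{thm:exist}
For a capped or uncapped menu and any $x\in\R$, this construction is well defined and gives the equilibrium. The sequence $(X_{T_n})_{n\ge0}$ is a time-homogeneous Markov chain. Put $\varepsilon_i=(-1)^{N-i}$ for a capped menu and $\varepsilon_i=0$ for an uncapped one. In every closed tier,
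\begin{equation}\label{eq:bounds}
|M_t(\{p_i\})-2\varepsilon_iX_t|\le C,\qquad \int_{([0,T)\setminus\{t_0,t_1,\dots\})\times\{p_i\}\times\R}|\xi|\,\d\mu\le K .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{app:exist}.
\end{proof}

\section{CEX-DEX Price Dislocations}\label{sec:tails}

Let $D$ be the sum of the points of a Poisson process with intensity $\theta\,\d z/z$ on $(0,1/\theta]$. For $h=0$ this is the Dickman distribution; see \cite{PW}. Its $j$-th cumulant is $\theta^{1-j}/j$. Hence $\E D=1$ and
\begin{equation}\label{eq:four}
\E(1-D)^2=\frac1{2\theta},\qquad \E(1-D)^4=\frac1{4\theta^3}+\frac3{4\theta^2}.
\end{equation}
The function $a\mapsto\E|1-D|^a$ is finite and strictly convex on $[0,\infty)$. It equals $1$ at $0$, is below $1$ at $2$, and tends to infinity because $D$ is unbounded. So the equation
\begin{equation}\label{eq:root}
\E|1-D|^\alpha=1
\end{equation}
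has exactly one positive root. By \eqref{eq:four}, the root is $4$ if $h=0$ and exceeds $4$ if $h>0$.

\begin{theorem}[Power laws]\label{thm:main}
In the equilibrium of the market of Section \ref{sec:model}, the chain $(X_{T_n})$ has a unique invariant law $\pi$. There is a probability measure $\nu$ such that, for every initial gap and every bounded Borel function $f$,
\[
\frac1t\int_0^tf(X_s)\,\d s\longrightarrow\nu(f)\quad\text{almost surely}.
\]
There is a constant $c\in(0,\infty)$ such that
\[
\nu(|x|>R)\sim\pi(|x|>R)\sim c\,R^{-\alpha}\qquad\text{as }R\to\infty,
\]
where $\alpha$ is given as follows.
\begin{enumerate}
\item If the menu is uncapped, $\alpha$ is the positive root of \eqref{eq:root}. In particular, $\alpha=4$ if $h=0$. When $X_0$ has law $\pi$, the total $\Phi$ of the priority fees paid in the block at time $T$ satisfies $\P(\Phi>R)\sim c'R^{-\alpha/2}$ with $c'\in(0,\infty)$.
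\item If the menu is capped, then
\[
\alpha=2(1+h)+2\gamma\,\frac{\sum_iw_i}{\sum_iw_iq_i},\qquad w_i=2\ell_i+4\sum_{j>i,\ N-j\text{ even}}(\ell_j-\ell_{j-1}).
\]
In particular, $\alpha=2$ if $h=\gamma=0$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:tails}.
\end{proof}

We explain the two exponents informally, for $h=\gamma=0$ and a large gap $x$.

\paragraph*{Uncapped fees.} A trader who expects to meet a gap $y$ trades the volume $y$, and competition makes her pay the fee $y^2/2$. Each such order lowers by $y$ the gap met by those behind it. The orders must therefore have intensity $\d y/y$ on $(0,x)$, and their total volume is $xD$. This is the right volume on average, but a few large orders dominate it, so its fluctuations are of order $x$. Each block multiplies the gap by $1-D$. The mean of the gap is removed and its second moment is halved, while its fourth moment is preserved because $\frac14+\frac34=1$.

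\paragraph*{Capped fees.} Traders who cannot outbid each other crowd into the top tier until its \emph{average} position is unprofitable. This takes a volume $2x$, which turns the gap into $-x$. The next tier turns it back, and so on, as \eqref{eq:bounds} shows. Blocks change the sign of the gap and reduce its size only by a constant on average. The randomness in the number of orders adds a variance proportional to $|x|$. The zero-profit condition fixes the ratio of this drift to this variance, and that ratio is the exponent.

\paragraph*{Small fees.} Under a cap, cheaper transactions weaken the drift, with the following consequence.

\begin{corollary}\label{cor:cheap}
Let $N=1$ and $h=\gamma=0$, and let $p_1\to0$. For the menu $\{p_1\}$,
\[
\int|x|\,\nu(\d x)\sim\frac{\sigma^2}{2\ell_1\sqrt{2p_1}}.
\]
For the menu $[p_1,\infty)$, the second moment $\int x^2\,\nu(\d x)$ stays bounded.
\end{corollary}
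\begin{proof}
See Appendix \ref{app:cheap}.
\end{proof}

\section{Conclusions}

We closed a model of CEX-DEX trading with priority fees and stochastic delays by letting arbitrageurs enter freely. The equilibrium is unique, and it produces power-law dislocations from Brownian shocks. With free hedging, the exponent is $4$ under uncapped fees, and it is $2$ under any finite menu when there is no swap fee.

The assumptions matter. Price limits would restrict the overshooting that creates the tails. A trader allowed two orders could place them on both sides of the expected flow, which our equilibrium notion does not address. Linear impact and unbounded order sizes are idealizations, so in a real pool a power law could hold only over a finite range. We do not treat these variants, nor the game with finitely many traders.

\appendix

\section{Proofs of the Results in Section \ref{sec:eq}}\label{app:eq}

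\subsection{Proof of Lemma \ref{lem:closed}}

Write $\tau=\tau_i$, $u=u_i$ and $Y=H-B$.

\emph{The minimizer.} By \eqref{eq:comp} and the parallelogram law, a minimizing sequence $B^n$ is Cauchy in $L^2(\1_{\{t<\tau\}}\d t\otimes\d\P)$. Pass to a subsequence that converges almost everywhere. By Fatou's lemma, $\liminf|B^n|_{\tau-}$ is integrable. By Helly's theorem, the limit has a c\`adl\`ag version $B$ with $|B|_{\tau-}\le\liminf|B^n|_{\tau-}$. This version is the limit of its averages over $[t,t+1/n]$, so it is adapted. It is a minimizer, and it is the only one by strict convexity.

\emph{Part 1.} Adding $\pm\epsilon\1_E\1_{[t,\tau)}$ to $B$, for $E\in\Fc_t$, and letting $\epsilon\downarrow0$ gives $|U_t|\le u$ on $\{t<\tau\}$. Let $B^{(n)}=\int\1_{\{|B|\le n\}}\d B$. For $|\epsilon|<1$, the process $B+\epsilon B^{(n)}$ has variation $|B|+\epsilon|B^{(n)}|$. Differentiating at $\epsilon=0$ and taking the optional projection gives
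\[
u\,\E|B^{(n)}|_{\tau-}=\E[Y_{\tau-}B^{(n)}_{\tau-}]=\E\int_{[0,\tau)}U\,\d B^{(n)}.
\]
Since $|U|\le u$, this forces $U\,\d B=u\,\d|B|$.

\emph{Part 2.} Fix $t$ and work on $\{t<\tau\}$. Let $\rho$ be the minimum of
\[
\rho_1=\inf\{s>t:B_s>B_t+1\},\qquad \rho_2=\inf\{s>t:\sigma|W_s-W_t|\ge1\},\qquad \rho_3=\tau_N(t).
\]
Then $t<\rho\le\tau$. Put $e=\E[\rho-t\mid\Fc_t]>0$. Optional stopping and the compensation formula give
\[
0\ge U_t-u=\E\Big[(U_\rho-u)\1_{\{\rho<\tau\}}+\ell_i\int_t^\rho(Y_s-u)\,\d s\,\Big|\,\Fc_t\Big].
\]
If $\rho=\rho_1<\tau$, then $\d B^+$ charges $[\rho,\rho+\epsilon)$ for every $\epsilon>0$, so $U_\rho=u$ by right-continuity. The conditional probabilities of $\{\rho=\rho_2\}$ and $\{\rho=\rho_3\}$ are at most $\sigma^2e$ and $\ell_Ne$, and $U_\rho-u\ge-2u$ on $\{\rho<\tau\}$. On $[t,\rho)$ we have $Y_s\ge Y_t-C$. Therefore
\[
0\ge-2u(\sigma^2+\ell_N)e+\ell_i(Y_t-C-u)e,
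\]
which bounds $Y_t$ from above. The lower bound is symmetric.

It follows that the martingale $U$ is bounded by a constant $c_1>u$. After a visit to one of $\pm u$, it reaches the other with conditional probability at most $(c_1-u)/(c_1+u)$. So the number $J$ of such crossings has a geometric tail. The crossing times and the blocks cut $[0,\tau)$ into at most $J+G+1$ intervals, on each of which $B$ is monotone. Since $|B-\varepsilon X|\le C$, the variation of $B$ on each of them, without the jump at a block time, is at most $C(1+\sup_{s\le T}|W_s|)$. This proves the last claim. \qed

\subsection{Proof of Lemma \ref{lem:open}}

Let $B^b=X-Y^b$ and $b'<b$. The difference $Y^b-Y^{b'}=B^{b'}-B^b$ increases only when $Y^{b'}=b'$ or $Y^b=-b$, and in both cases it is at most $b-b'$. By symmetry,
\begin{equation}\label{eq:lip}
|B^b_t-B^{b'}_t|\le b-b'.
\end{equation}
In particular, $Y^b_t=\pm b$ implies $Y^{b'}_t=\pm b'$.

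Fix $t$. If $s_t(b)=0$, then $B^b_t=0$. Otherwise let $r\le t$ be the last touching time, so that $B^b_t=X_r-s_t(b)b$. If $0<r<t$, then $r$ is a local extremum of $X$. Indeed, at an upper touch, $B^b_s\le B^b_r$ and $Y^b_s\le b$ for $s$ near $r$. A function has only countably many local extreme values, so $B^b_t+s_t(b)b$ takes countably many values as $b$ varies. Hence $(0,\infty)$ is a countable union of measurable sets on each of which the Lipschitz function $b\mapsto B^b_t$ is affine with slope $-s_t(b)$. Its derivative is therefore $-s_t(b)$ almost everywhere. Since $B^b_t=0$ for large $b$, we get \eqref{eq:memory}.

Under \eqref{eq:rule}, $M_t$ has no atoms in this tier and $M_t((p,\infty))=\int_{b(p)}^\infty s_t$. So $Y_t(p)=Y_t^{b(p)}$. The function $\varphi_b(y)=y-\sinh(\lambda y)/(\lambda\cosh\lambda b)$ solves $\frac12\sigma^2\varphi_b''=\ell_N(\varphi_b-y)$ with $\varphi_b'(\pm b)=0$. By the strong Markov property, $\E[Y^b_{t_1-}\mid\Fc_\rho]=\varphi_b(Y^b_\rho)$ on $\{\rho<t_1\}$, for every stopping time $\rho$ and every $\Fc_\rho$-measurable $b$. The function $\varphi_b$ is increasing on $[-b,b]$, and $\varphi_{b(p)}(\pm b(p))=\pm u(p)$ by \eqref{eq:width}. Orders are sent only at these endpoints, with the corresponding sign.

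Let $\omega$ be the oscillation of $\sigma W$ on $[0,t_1]$, and let $J$ be the number of crossings of $[-b_0,b_0]$ by $Y^{b_0}$ before $t_1$. Each crossing needs a move of $2b_0$ by $\sigma W$, so $J$ has a geometric tail, uniformly in $x$. A first touch after time $0$ requires $|x|<b\le|x|+\omega$. A change of sign of $s(b)$ requires $b\le\omega/2$, and by \eqref{eq:lip} it happens at most $J$ times for $b\ge b_0$. Thus the volume sent in $(0,t_1)$ is at most $\omega(1+J)$. Finally, $q(p)\le b(p)\le|x|+\omega$ for every order. \qed

\subsection{Estimates up to the first full block}

The next two lemmas concern the constructed policy. Their proofs use \eqref{eq:bounds} and Lemma \ref{lem:open}. Put $\Hc_{k-1}=\Fc_{t_k-}\vee\sigma(L_k)$. Given $\Hc_{k-1}$, the orders executed in block $k$ form a Poisson sample. Let $\eta_k$ be their net volume minus its conditional mean, and let $v_k$ be its conditional variance.

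\begin{lemma}\label{lem:cap}
Let the menu be capped, and let $V_i=\int_{[0,T)\times\{p_i\}\times\R}|\xi|\,\d\mu$. For every $r\ge2$,
\begin{gather}
\Big\|\sup_{t\le T}\big||X_t|-|x|\big|\Big\|_r\le C(1+|x|)^{1/2},\qquad \|V_i\|_r\le C(1+|x|),\label{eq:cap1}\\
\E V_i=\frac{w_i}{\ell_1}|x|+O\big((1+|x|)^{1/2}\big),\qquad \E(|X_T|-|x|)^2=\sum_iq_i\,\E V_i+O\big((1+|x|)^{1/2}\big).\label{eq:cap2}
\end{gather}
The first bound in \eqref{eq:cap1} also holds on $[0,\tau_i)$ at step $i$ of the construction, when only the tiers above $i$ have been built.
\end{lemma}
\begin{proof}
By \eqref{eq:bounds}, the mean volume of block $k$ is $2X_{t_k-}\sum_{i\ge L_k}\varepsilon_i+O(1)$. Hence
\[
X_{t_k}=(-1)^{N-L_k+1}X_{t_k-}-\eta_k+O(1).
\]
Let $\chi_k=\prod_{l\le k}(-1)^{N-L_l+1}$. The process $\Sigma_k=-\sum_{l\le k\wedge G}\chi_l\eta_l$ is an $(\Hc_k)$-martingale. Put $\Sigma^*=\max_k|\Sigma_k|$. For $t\le T$,
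\begin{equation}\label{eq:chi}
\chi_kX_t=x+\Sigma_k+O(K)\qquad\text{if } t_k\le t<t_{k+1}.
\end{equation}
By \eqref{eq:bounds}, the volume sent in tier $i$ at time $0$ is $2|x|+O(1)$. At a block $k<G$ it is $2|X_{t_k}|+O(1)$ if $i\ge L_k$, and $2|X_{t_k}-X_{t_k-}|+O(1)$ otherwise. At all other times together it is at most $K$. Therefore
\begin{equation}\label{eq:vol}
V_i=n_i|x|+O\big(K(1+\Sigma^*)\big),\qquad n_i=\sum_{k=1}^G\big(2\cdot\1_{\{L_k\le i\}}+4\cdot\1_{\{L_k>i,\ N-L_k\text{ even}\}}\big),
\end{equation}
where the term $k=G$ accounts for time $0$. Wald's identity gives $\E n_i=w_i/\ell_1$.

Every order sent before $T$ is executed by $T$, so $\sum_{k\le G}v_k=\sum_iq_iV_i\le K(1+|x|+\Sigma^*)$. Order sizes are bounded, so $\E[|\eta_k|^r\mid\Hc_{k-1}]\le C(v_k+v_k^{r/2})$. The Burkholder--Rosenthal inequality \cite[Theorem 21.1]{Burk} states that $\E(\Sigma^*)^r\le C\E(\sum_{k\le G}v_k)^{r/2}+C\E\sum_{k\le G}|\eta_k|^r$. With Cauchy--Schwarz it yields
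\[
\|\Sigma^*\|_r^2\le C\big(1+|x|+\|\Sigma^*\|_r\big).
\]
We apply this to the martingale stopped after $n$ blocks. Its norm is finite by induction on $n$, because $v_1,\dots,v_n$ are controlled by $\Sigma_0,\dots,\Sigma_{n-1}$. Letting $n\to\infty$ gives $\|\Sigma^*\|_r\le C(1+|x|)^{1/2}$.

Now \eqref{eq:chi} and \eqref{eq:vol} give \eqref{eq:cap1} and the first part of \eqref{eq:cap2}. The argument for the first bound in \eqref{eq:cap1} involves only the tiers that are executed and a geometric number of blocks, so it also applies on $[0,\tau_i)$ at step $i$.

Finally, $|X_T|-|x|=\sgn(x)\Sigma_G+O(K)$ outside the event $\{\Sigma^*+K\ge|x|\}$, whose probability is smaller than any power of $1/(1+|x|)$. Since $\E\Sigma_G^2=\sum_iq_i\E V_i$, the second part of \eqref{eq:cap2} follows.
\end{proof}

\begin{lemma}\label{lem:uncap}
Let the menu be uncapped, and let $\alpha$ be the root of \eqref{eq:root}. On an extension of the probability space there are i.i.d.\ Poisson processes with intensity $\theta\,\d z/z$ on $(0,1/\theta]$, independent of $(L_k)$, with the following property. Let $1-A_k$ be the sum of the points of the $k$-th process, and let $Q_k$ be $\theta/2$ times the sum of their squares. Put $\bA=A_1\cdots A_G$ and $\bA'=A_1\cdots A_{G-1}$. Then, for some $\delta\in(0,1/4]$,
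\begin{equation}\label{eq:lin}
\|X_T-\bA x\|_\alpha+\|X_{T-}-\bA'x\|_\alpha+\big\|\sqrt\Phi-\sqrt{Q_G}\,|\bA'x|\big\|_\alpha\le C(1+|x|)^{1-\delta}.
\end{equation}
Moreover $\sup_k\|X_{t_k}\1_{\{G\ge k\}}\|_\alpha\le C(1+|x|)$.
\end{lemma}
\begin{proof}
Write $x_k=X_{t_k}$. Let $\kappa_k$ be the intensity of the signed volumes executed in the open tier in block $k$. Let $\kappa_k'$ be the image of $\theta\,\d z/z$ on $(0,1/\theta]$ under multiplication by $x_{k-1}$.

At time $t_{k-1}$, the rule \eqref{eq:rule} sends orders with the sign of $x_{k-1}$ and intensity $\d b/q$ for $b_0\le b\le|x_{k-1}|$. By \eqref{eq:width},
\[
\theta\,\d q=\tanh^2(\lambda b)\,\d b\qquad\text{and}\qquad 0\le b-\theta q\le\gamma+1/\lambda .
\]
So this intensity differs from $\kappa'_k$ by a measure against which $|\xi|$ has integral at most $C$. By Lemma \ref{lem:open}, later entry adds at most $K$. Thus $\int|\xi|\,\d|\kappa_k-\kappa'_k|\le K$, and both measures are supported in $\{|\xi|\le|x_{k-1}|+K\}$. Here the moments of $K$ are bounded conditionally on $\Fc_{t_{k-1}}$.

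Given the past and $\Hc_{k-1}$, couple the executed sample with a Poisson sample of intensity $\kappa_k'$ so that they share the part $\kappa_k\wedge\kappa'_k$. Dividing the second sample by $x_{k-1}$ gives the $k$-th process of the statement; if $x_{k-1}=0$, draw it independently. Its conditional law is fixed, which gives the stated independence. We add it to the filtration at time $t_k$.

Let $\Lambda_k$ be the sum of $|\xi|$ over the points that are not shared. Its $j$-th conditional cumulant is at most $K(|x_{k-1}|+K)^{j-1}$. Fix an integer $r\ge\alpha$ and put $\delta=1/r$. Expanding the $r$-th moment in cumulants gives $\E[\Lambda_k^r\mid\Fc_{t_{k-1}}]\le C(1+|x_{k-1}|)^{r-1}$, and hence
\[
\E[\Lambda_k^\alpha\mid\Fc_{t_{k-1}}]\le C(1+|x_{k-1}|)^{\alpha(1-\delta)}.
\]
By \eqref{eq:bounds} with $\varepsilon_i=0$, the expected gross volume sent in the closed tiers before $T$ is at most $K$. So for $k\le G$, the gross volume $\Gamma_k$ executed in these tiers in block $k$ has moments bounded uniformly in $k$ and $x$. We obtain
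\[
x_k=A_kx_{k-1}+e_k,\qquad |e_k|\le\bar e_k:=\Lambda_k+\Gamma_k+\sigma|W_{t_k}-W_{t_{k-1}}| .
\]
Put $a_k=1+\|x_k\1_{\{G\ge k\}}\|_\alpha$ and $z_k=\P(G\ge k)^{\delta/\alpha}$. The sequence $(z_k)$ is summable. Since $\{G\ge k\}\in\Fc_{t_{k-1}}$, H\"older's inequality gives
\[
\|\bar e_k\1_{\{G\ge k\}}\|_\alpha\le Ca_{k-1}^{1-\delta}z_k .
\]
As $\|A_k\|_\alpha=1$, it follows that $a_k\le a_{k-1}+Ca_{k-1}^{1-\delta}z_k$. By concavity $a_k^\delta\le a_{k-1}^\delta+Cz_k$, so $\sup_ka_k\le C(1+|x|)$. Consequently
\begin{equation}\label{eq:sum}
\sum_k\|\bar e_k\1_{\{G\ge k\}}\|_\alpha\le C(1+|x|)^{1-\delta}.
\end{equation}
Now $X_T-\bA x=\sum_{k\le G}e_kA_{k+1}\cdots A_G$. Given $\Fc_{t_k}$, each of these products has $\alpha$-th absolute moment $1$. So \eqref{eq:sum} bounds the first term of \eqref{eq:lin}. In the same way it bounds $x_{G-1}-\bA'x$, and hence the second term.

Every order pays the fee $\theta\xi^2/2$, so $\sqrt{2\Phi/\theta}$ is the Euclidean norm of the vector of executed volumes. Therefore $\big|\sqrt\Phi-\sqrt{Q_G}\,|x_{G-1}|\big|\le C\bar e_G$. Since $Q_G$ is independent of $(x_{G-1},\bA')$ and has all moments, this bounds the third term.
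\end{proof}

\subsection{Proof of Theorem \ref{thm:exist}}\label{app:exist}

We check by downward induction that $|H^i-\varepsilon_iX|\le C$ in every closed tier. For a capped menu, $H^N=X$. For an uncapped menu, $H^{N-1}=Y^{b_0}$ is bounded. Suppose the bound holds for $i$. Then $H^i_{\tau_i-}\in L^2$: this is trivial for an uncapped menu, and follows from the last sentence of Lemma \ref{lem:cap} for a capped one. So Lemma \ref{lem:closed} applies and gives $|Y(p_i)|\le C$. The identity $H^{i-1}=2Y(p_i)-H^i$ yields the bound for $i-1$.

The same lemma gives \eqref{eq:bounds} for tier $i$. For the second inequality, note that the rule for this tier is restarted at most $G$ times before $T$, each time with conditionally bounded moments.

Restarting requires measurability in the initial gap. The map $H\mapsto B$ of Lemma \ref{lem:closed} is a proximal map in the separable space $L^2(\1_{\{t<\tau_i\}}\d t\otimes\d\P)$, and hence continuous. So if $H^i$ is jointly measurable in $(x,t,\omega)$, then $B^i$ has a jointly measurable version. The noise after a block is independent of the past. Therefore the forecasts are unchanged by restarting, and $(X_{T_n})$ is a time-homogeneous Markov chain.

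Lemmas \ref{lem:open}, \ref{lem:cap} and \ref{lem:uncap} show that $X_T$, the gross volume $\int_{[0,T)}|\xi|\,\d\mu$ and the largest order size before $T$ all have $L^2$ norm at most $C(1+|x|)$. Since $|\xi|=q(p)\ge q_1$, this gives \eqref{eq:adm} by induction on $n$.

Finally, let $\tilde\mu$ be any entry policy. By optional projection, we may replace $Y_{\tau_i(t)-}(p)$ by its forecast $U_t(p)$ in $\E\int_{[0,T_n)}\Pi^\mu\,\d\tilde\mu$. Since $|U_t(p)|\le u(p)$, the integrand \eqref{eq:square} then becomes nonpositive. It vanishes $\mu$-almost everywhere by Lemmas \ref{lem:closed} and \ref{lem:open}. So $\mu$ is an equilibrium. \qed

\section{Proofs of the Results in Section \ref{sec:tails}}\label{app:tails}

Let $P$ be the transition kernel of $(X_{T_n})$. We write $y=|x|$, and regard functions of $y$ as functions of $x$.

\subsection{Preliminary results}

Consider a block whose executed orders have intensity $m$ and mean net volume $M$. By \eqref{eq:queue}, it changes $X^2$ on average by
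\[
-2X_{t_k-}M+M^2+v_k=-\int\big(2\xi Y_{t_k-}(p)-\xi^2\big)\,\d m .
\]
We sum over the blocks up to $T$, use It\^o's formula between them, and apply the zero-profit condition with \eqref{eq:square}. This gives
\begin{equation}\label{eq:account}
\E X_T^2-x^2=\frac{\sigma^2}{\ell_1}-\E\int_{[0,T)}\big(2u(p)-q(p)\big)|\xi|\,\d\mu .
\end{equation}

\begin{lemma}\label{lem:rec}
For every $R>0$ and every Borel set $E$ of positive Lebesgue measure, $\inf_{|x|\le R}P(x,E)>0$. Suppose that $(P-I)y^a\le-c\,y^{a'}+C$ outside a bounded set, for some $a,a',c>0$. Then the chain is positive Harris recurrent, and its invariant law satisfies $\pi(y^{a'})<\infty$. The time averages in Theorem \ref{thm:main} converge, and $\nu$ is the law of $X_{T-}$ when $X_0$ has law $\pi$.
\end{lemma}
\begin{proof}
Let $Z$ be the mass of $\mu$ on $[0,t_1)$, and let $F=\{L_1=1,\ x+\sigma W_{t_1}\in E\}$. Given $\Hc_0$, the first block is empty with probability at least $e^{-Z}$. By Jensen's inequality,
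\[
P(x,E)\ge\E[\1_Fe^{-Z}]\ge\P(F)\exp\big(-\E Z/\P(F)\big).
\]
For $|x|\le R$, the mean $\E Z$ is bounded above and $\P(F)$ is bounded below. So the chain is Lebesgue irreducible. It has a small set of positive Lebesgue measure, and hence bounded sets are petite \cite[Propositions 5.2.4 and 5.5.4]{MT}. The function $Py^a$ is locally bounded in the cases where we use the lemma, by Lemmas \ref{lem:cap} and \ref{lem:uncap}. The drift condition then gives positive Harris recurrence and the moment bound \cite[Theorems 11.3.4 and 14.3.7]{MT}.

By \eqref{eq:comp}, $\int_{T_n}^{T_{n+1}}f(X_s)\,\d s$ has conditional mean $g(X_{T_n})/\ell_1$, where $g(x)=\E_xf(X_{T-})$, and it has bounded variance. The laws of large numbers for martingales and for Harris chains, with $T_n/n\to1/\ell_1$, finish the proof.
\end{proof}

\begin{lemma}\label{lem:pos}
Let $0<a<\beta$. Suppose that $(P-I)y^\beta$ and $(P-I)y^a$ are $\pi$-integrable, that $\pi((P-I)y^a)=0$, and that $(P-I)(y^\beta-y^a)\ge0$ for large $y$. Then $\pi((P-I)y^\beta)>0$.
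\end{lemma}
\begin{proof}
Let $g=y^\beta-y^a$ and $\bar g=\max(g,g(y_0))$, with $y_0\ge1$ large. For $y\ge y_0$ we have $P\bar g\ge Pg\ge g=\bar g$. For $y<y_0$ we have $P\bar g>g(y_0)=\bar g$ by Lemma \ref{lem:rec}, and $\pi(y<y_0)>0$. Since $\bar g-g$ is bounded, $\pi((P-I)g)=\pi((P-I)\bar g)>0$.
\end{proof}

We also use the following fact. Let $\P(|\Xi|>R)\sim cR^{-\alpha}$, let $A\in L^\alpha$ be independent of $\Xi$, and let $e\in L^\alpha$. Then
\begin{equation}\label{eq:breiman}
R^\alpha\,\P(|A\Xi+e|>R)\longrightarrow c\,\E|A|^\alpha .
\end{equation}
For $e=0$ this is dominated convergence, after conditioning on $A$. The general case follows because $\P(|e|>\epsilon R)=o(R^{-\alpha})$ for each $\epsilon>0$.

\subsection{Proof of Theorem \ref{thm:main} for an uncapped menu}

We have $\E|\bA|^a=\E[(\E|1-D|^a)^G]$. This is below $1$ for $0<a<\alpha$, equal to $1$ for $a=\alpha$, and finite slightly above $\alpha$. For $1\le a\le\alpha$, \eqref{eq:lin} and H\"older's inequality give
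\begin{equation}\label{eq:pow}
\E_x\big||X_T|^a-|\bA x|^a\big|\le C(1+y)^{a-\delta}.
\end{equation}
So Lemma \ref{lem:rec} applies with $a'=a$ for each $a\in[1,\alpha)$, and $\pi$ has all moments of order below $\alpha$.

We use Goldie's implicit renewal theorem \cite[Theorem 2.3]{Goldie}, in the following form. Let $A,\Xi\ge0$ be independent, with $\E A^\alpha=1$, $\E A^\alpha\log^+A<\infty$, and $\log A$ nonarithmetic. Suppose that $t^{\alpha-1}(\P(\Xi>t)-\P(A\Xi>t))$ is absolutely integrable on $(0,\infty)$, with integral $\Theta$. Then $\E A^\alpha\log A\in(0,\infty)$ and $R^\alpha\P(\Xi>R)\to\Theta/\E A^\alpha\log A$.

Let $X_0$ have law $\pi$, and take $\Xi=|X_0|$ and $A=|\bA|$. These are independent, because the law of $\bA$ does not depend on $x$. The law of $D$ has no atoms, since its L\'evy measure is infinite, so $\log A$ is nonarithmetic. The variable $|X_T|$ has the same law as $\Xi$, and \eqref{eq:pow} shows that $|X_T|^\alpha-(A\Xi)^\alpha$ is integrable. By Fubini's theorem the integrability hypothesis holds, and
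\[
\Theta=\alpha^{-1}\E\big[|X_T|^\alpha-(A\Xi)^\alpha\big]=\alpha^{-1}\pi\big((P-I)y^\alpha\big).
\]
Take $a=\alpha-\delta/2$. Then $y^a$ is $\pi$-integrable, and by \eqref{eq:pow},
\[
(P-I)(y^\alpha-y^a)=(1-\E|\bA|^a)y^a+O\big((1+y)^{\alpha-\delta}\big),
\]
which is positive for large $y$. Lemma \ref{lem:pos} gives $\Theta>0$. Hence $\pi(y>R)\sim cR^{-\alpha}$ with $c>0$.

When $X_0$ has law $\pi$, the errors in \eqref{eq:lin} lie in $L^\alpha$. Since $\E|\bA'|^\alpha=1$, \eqref{eq:breiman} gives the tail of $\nu$. It also gives the tail of $\Phi$, with $c'=c\,\E Q_1^{\alpha/2}$. \qed

\subsection{Proof of Theorem \ref{thm:main} for a capped menu}

Put $v=\sum_iq_iw_i/\ell_1$ and $d=\sum_iu_iw_i/\ell_1$. The exponent in the theorem is $\alpha=2d/v\ge2$. Let $\Delta=|X_T|-y$. By \eqref{eq:account} and \eqref{eq:cap2},
\[
2y\,\E\Delta+\E\Delta^2=-(2d-v)y+O\big((1+y)^{1/2}\big).
\]
With Lemma \ref{lem:cap}, we obtain for $y\ge1$
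\[
\E\Delta=-d+O(y^{-1/2}),\qquad \E\Delta^2=vy+O(y^{1/2}),\qquad \|\Delta\|_r=O(y^{1/2}).
\]
Let $a\ge1$, and let $f\in C^3(0,\infty)$ satisfy $|f^{(j)}(y)|\le c_fy^{a-j}$ for $0\le j\le3$. We use Taylor's formula on $\{|\Delta|\le y/2\}$, and the moment bounds on the complement. This gives
\begin{equation}\label{eq:gen}
\big|(P-I)f-\Lc f\big|\le Cc_f(1+y)^{a-3/2},\qquad \Lc f=\frac v2\big(yf''-\alpha f'\big).
\end{equation}
Put $\beta=\alpha+1$, so that $\Lc y^a=\frac v2a(a-\beta)y^{a-1}$. Lemma \ref{lem:rec} applies with $a'=a-1$ for each $a\in(1,\beta)$. Thus $\pi$ has all moments of order below $\alpha$.

Let $F\in C^3(0,\infty)$ equal $y^a$ on $(0,1]$ and be constant for large $y$. Put $f_R(y)=R^aF(y/R)$. The functions $f_R$ satisfy the hypothesis of \eqref{eq:gen} uniformly in $R$, and they converge to $y^a$. Each is bounded, so $\pi((P-I)f_R)=0$. For $1\le a<\beta$ we have $|(P-I)f_R|\le C(1+y)^{a-1}$, and dominated convergence gives
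\begin{equation}\label{eq:zero}
\pi\big((P-I)y^a\big)=0 .
\end{equation}

Now take $a=\beta$. Let $\psi$ be a $C^1$ function with compact support in $(1,\infty)$ and $\int\psi(z)z^{-\beta}\d z=-v\beta/2$. Define $F$ by $F(0)=0$ and
\[
F'(y)=y^\alpha\Big(\beta+\frac2v\int_0^y\psi(z)z^{-\beta}\,\d z\Big).
\]
Then $F$ is as above and $\Lc F=\psi$, so $\Lc f_R=R^\alpha\psi(\cdot/R)$. By \eqref{eq:gen}, the remainder $(P-I)f_R-\Lc f_R$ is dominated by the $\pi$-integrable function $C(1+y)^{\alpha-1/2}$. It converges pointwise to $(P-I)y^\beta$. Hence $R^\alpha\pi(\psi(y/R))\to-c_0$, where $c_0=\pi((P-I)y^\beta)$. By scaling and linearity,
\[
R^\alpha\,\pi\big(\psi(y/R)\big)\longrightarrow\frac{2c_0}{v\beta}\int\psi(z)z^{-\beta}\,\d z
\]
for every $C^1$ function $\psi$ with compact support in $(0,\infty)$. We approximate $\1_{(1,2]}$ from above and below, and sum over the intervals $(2^kR,2^{k+1}R]$. This yields
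\[
R^\alpha\pi(y>R)\longrightarrow\frac{2c_0}{v\alpha\beta}.
\]

For $a=\beta-1/4$, \eqref{eq:gen} gives $(P-I)(y^\beta-y^a)=\frac{va}8y^{\alpha-1/4}+O(y^{\alpha-1/2})$ as $y\to\infty$. So $c_0>0$ by \eqref{eq:zero} and Lemma \ref{lem:pos}. Finally, when $X_0$ has law $\pi$, \eqref{eq:cap1} shows that $|X_{T-}|-|X_0|\in L^\alpha$. By \eqref{eq:breiman}, $\nu$ has the same tail as $\pi$. \qed

\subsection{Proof of Corollary \ref{cor:cheap}}\label{app:cheap}

Here $u=q$, and \eqref{eq:width} gives $b_0\sim(3q_1/\lambda^2)^{1/3}$ as $p_1\to0$. For both menus $\pi((P-I)y^2)=0$, by \eqref{eq:zero} or because $\pi(y^2)<\infty$. So \eqref{eq:account} gives
\[
\frac{\sigma^2}{\ell_1}=\E_\pi\int_{[0,T)}q(p)|\xi|\,\d\mu .
\]
Also, $X_{T-}=X_0+\sigma W_T$.

For the menu $\{p_1\}$, the process $X-Y^{b_0}$ satisfies the conditions in part 1 of Lemma \ref{lem:closed}, by the proof of Lemma \ref{lem:open}. By convexity it is the minimizer $B^1$. Its mean variation up to $T$ is
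\[
(y-b_0)^++\frac{\cosh(\lambda(y\wedge b_0))}{\lambda\sinh(\lambda b_0)}=y+O(q_1^{-1/3}),
\]
uniformly in $y$ as $p_1\to0$. The gross volume is twice this variation. Hence $\pi(y)=\sigma^2/(2\ell_1q_1)+O(q_1^{-1/3})$, and the first claim follows.

For the menu $[p_1,\infty)$, the orders sent at time $0$ contribute $\int_{b_0}^{y\vee b_0}q\,\d b$ to the integral above. Since $q\ge b-1/\lambda$, this is at least $\frac12((y-b_1)^+)^2$, where $b_1=\max(b_0,1/\lambda)$. Thus $\pi(((y-b_1)^+)^2)\le2\sigma^2/\ell_1$, and the second claim follows. \qed

\end{document}
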